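\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\LCS}{\operatorname{LCS}}

\begin{document}
\title{Nonadaptive Mastermind Algorithms for Cloning Sparse String Databases from Edit-Distance and LCS Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Mastermind attacks on a database whose owner answers queries with alignment scores: either Levenshtein distances or lengths of longest common subsequences. Suppose the database holds $g$ strings over an alphabet of size $c$, each within edit distance $d$ of an arbitrary public reference string of length $n$, where $c,d\le n$. We show that $O(c^2d^9(\log n+\min\{\log g,d\log n\}))$ nonadaptive queries suffice to clone the database in polynomial time, with high probability. In particular, one set of $O(c^2d^{10}\log n)$ queries works for every such database. The queries use no extra characters, but they may be polynomially longer than the reference. For fixed $c$ and $d$ the bound is optimal up to a constant factor, whereas earlier nonadaptive methods use a number of queries at least linear in $n$. The attack forces an optimal alignment to split into independent subsequence tests, which are then pooled as in group testing.
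\end{abstract}

\section{Introduction}
A database of genomic strings is typically sparse, in that each string is close to a public reference. Asuncion and Goodrich~\cite{AG} showed that this makes the database easy to copy. A querier who learns only how many positions each query shares with each stored string can recover strings having at most $d$ differences from the reference with $O(cd\log(ng))$ queries. His queries are \emph{nonadaptive}, that is, all chosen in advance, so the same ones serve for every string.

That attack compares strings position by position. Genomic strings, however, also differ by insertions and deletions, and secure protocols for comparing them often compute alignment scores~\cite{AKD,JKS}. An alignment score is an optimum over many ways of lining up two strings, and a change in one part of a query can alter how a distant part is aligned. This raises a natural question: \emph{does the nonadaptive attack on sparse databases survive when the owner switches to alignment scores?}

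Formally, a data owner, Alice, holds strings $\mathcal X=(X_1,\dots,X_g)$ over an alphabet of size $c$. A querier, Bob, knows a reference $R$ of length $n$ and a bound $d$ such that each $X_i$ is obtained from $R$ by at most $d$ insertions, deletions and substitutions. We assume $2\le c\le n$ and $1\le d\le n$. A query is a string $Q$, of any length, over the same alphabet. Alice responds with $(r_1,\dots,r_g)$, where, depending on her protocol, $r_i$ is the Levenshtein distance between $Q$ and $X_i$ or the length $\LCS(Q,X_i)$ of their longest common subsequence. Bob must choose all his queries before he sees any response.

\subsection{Our Contributions}
We show that the attack survives, for both scores and for every reference. With probability at least $1-1/n$, Bob clones $\mathcal X$ using
\[
O\bigl(c^2d^9\,(\log n+\min\{\log g,\ d\log n\})\bigr)
\]
queries (Theorem~\ref{thm:main}). Building the queries, and decoding each string, takes time polynomial in $n$. With $O(c^2d^{10}\log n)$ queries, he can identify every string within distance $d$ of $R$ at once. A counting argument (Theorem~\ref{thm:lower}) then shows that the query complexity is $\Theta(\log n)$ for fixed $c$ and $d$.

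The best previous nonadaptive bounds we know of are linear in $n$, and they do not improve as $d$ decreases. Our bounds are smaller when $c^2d^9\log(ng)$ or $c^2d^{10}\log n$ is $o(n)$. We do not claim that the exponents of $d$ are optimal. Our queries have length polynomial in $n$, while the earlier methods use queries of length $O(n)$.

\section{Attack Scenarios}
We describe two settings in which the result applies, and then the main difficulty in proving it.

\subsection{Genomes with Insertions and Deletions}
Suppose Alice stores DNA strings and offers a secure edit-distance service. In Goodrich's sample of mitochondrial DNA, only 45\% of the strings differ from the reference by substitutions alone~\cite{G}. A single insertion can shift most of a string, so such data need not be sparse position by position. Our attack needs only a small edit distance. Each string is decoded separately, so strings that violate the bound $d$ do not affect the recovery of the others.

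\subsection{Threshold Responses}
Suppose Alice lets Bob supply a threshold, and tells him only which scores exceed it. Each score is within $d$ of the score of $Q$ against $R$, which Bob can compute. Thus $2d$ thresholds, fixed in advance, reveal the score. The attack therefore works with one-bit responses, using $2d$ times as many queries.

\subsection{Exploiting Sparsity}
To use few queries, Bob must test many parts of a string at once, and these tests must not interfere. Repetition in $R$ makes this hard. For instance, $(01)^k$ and $(10)^k$ differ in every position, yet their edit distance is at most $2$.

We address this with three ideas. First, we phrase all the tests in a query so that they only delete from $R$, or only insert into $R$. An optimal alignment then has little freedom, and aperiodic parts of $R$ hold it in place. Second, a containment test that would require a query of one kind can be replaced by a complementary test of the other kind. Third, inside a long periodic stretch, where nothing holds the alignment in place, we use tests whose effect does not depend on where they land unless they land near an edit.

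\section{Background and Related Work}
\subsection{Mastermind}
In black-peg Mastermind, the score of a guess is the number of positions in which it agrees with the secret. Chv\'atal~\cite{Ch} analyzed random nonadaptive guesses. Asuncion and Goodrich~\cite{AG} reduced the sparse case to group testing, and we follow their model of an attack on a whole database. Goodrich~\cite{G} gave attacks on a single string using LCS scores, including ones that exploit a reference. These are adaptive, as is the reconstruction from subsequence tests by Skiena and Sundaram~\cite{SS}.

The closest nonadaptive results concern arbitrary strings under Levenshtein distance. Ruth and Lladser~\cite{RL} construct a query set that, for lengths within $d$ of $n$, has size $O(cnd)$. For binary strings of length at most $n$, Hu {\it et al.}~\cite{Hu} use $n+1$ queries with an extra character, or $O(n^2)$ without one. A recent preprint~\cite{New} reduces the latter bound to $2n+2$.

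\subsection{Related String Techniques}
Edit-distance sketches~\cite{BZ,KS} allow a string to be recovered from a nearby one using $(d\log n)^{O(1)}$ bits. A sketch is an arbitrary function chosen by its designer, however, whereas Bob sees only scores.

We borrow several known ideas. Hu {\it et al.}~\cite{Hu} use edit distances as subsequence tests. The principle that cheap alignments must meet in aperiodic regions underlies algorithms for bounded edit distance~\cite{Das,CKW}. The string $\pi^*$ in Section~\ref{sec:periodic} is the standard description of the words avoiding a subsequence (see~\cite{Ideal}). It is also well known that a string is determined by its projections onto pairs of letters. Finally, we use the theorem of Fine and Wilf~\cite{FW}: a string with periods $p$ and $p'$ and length at least $p+p'$ has period $\gcd(p,p')$.

\section{Exploiting Sparsity under Alignment Scores}
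Until Section~\ref{sec:alphabet}, all strings are binary, $R$ has length at most $n$, and $X$ is a string within edit distance $d$ of $R$.

\subsection{Notation}
We write $u\preceq v$ if $u$ is a subsequence of $v$, and $|u|_0$ for the number of zeros in $u$. \emph{Gap} $x$ of $u$ is the block of ones, possibly empty, between its $x$th and $(x+1)$st zeros. We abbreviate $0^{n+d}$ and $1^{n+d}$ as $0^\infty$ and $1^\infty$. A string $u$ has \emph{period} $p\ge1$ if $u[i]=u[i+p]$ whenever both are defined. The \emph{greedy embedding} of $u$ in $v$ matches the symbols of $u$ from left to right, each as early as possible. The \emph{reverse embedding} is its mirror image.

Let $D$ be edit distance in which an insertion or deletion costs $1$, and a substitution costs either always $1$ or always $2$. The first choice is Levenshtein distance. The second gives $D(u,v)=|u|+|v|-2\LCS(u,v)$. Under either score, the queries $0^\infty$ and $1^\infty$ reveal $|X|_0$ and $|X|_1$, so we may assume that Bob knows these counts and receives $D(X,Q)$. Define the \emph{overflow}
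\[
\ov(u,v)=|u|-\LCS(u,v).
\]
It does not increase when $u$ is replaced by a subsequence. We use two standard facts.
\begin{itemize}
\item[(D1)] An alignment of $u$ with $v$ costs at least $|v|-|u|$ plus the number of symbols of $u$ not matched to an equal symbol. In particular, $D(u,v)=|v|-|u|$ if and only if $u\preceq v$.
\item[(D2)] Removing a common prefix or suffix from $u$ and $v$ changes neither $D(u,v)$ nor $\ov(u,v)$.
\end{itemize}

For the analysis, fix a set of at most $d$ edits turning $R$ into $X$. Cutting $R$ into pieces cuts $X$ into their \emph{images}, where an insertion at a cut is assigned to one of the two adjacent pieces. A piece is \emph{intact} if no edit is assigned to it. Each cut moves by at most $d$ positions, and the number of zeros in any union of pieces changes by at most $d$.

\subsection{Making the Score Additive}
Fix an integer $K\ge7d$, called the \emph{scale}. A pair of strings $(S,L)$ is \emph{tight} if
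\[
\ov(0^KS,L)>4d\qquad\text{and}\qquad\ov(S0^K,L)>4d.
\]
By counting zeros, we see that
\begin{equation}\label{eq:count}
(S,L)\text{ is tight whenever }|L|_0-|S|_0\le2d.
\end{equation}
A \emph{ruler} is a string of length $2K$ with at least $K$ zeros. An \emph{obstacle} is a string with no period $p\le4K$. A \emph{barrier} is a string that begins and ends with a ruler and has $8K$ disjoint substrings that are obstacles.

\begin{lemma}\label{lem:barrier}
Let $V$ be a barrier, and let $(S',L')$ and $(S'',L'')$ be tight. Any common subsequence of $S'VS''$ and $L'VL''$ that leaves at most $4d$ symbols of the former unmatched must match some symbol of $V$ to its own copy. Moreover, $(S'VS'',L'VL'')$ is tight.
\end{lemma}
\begin{proof}
View the common subsequence as a path through points $(i,j)$, where $i$ symbols of $S'VS''$ and $j$ symbols of $L'VL''$ have been consumed. Define the \emph{lag} as $\lambda=(j-|L'|)-(i-|S'|)$. A match preserves $\lambda$, and any other step changes it by one. At most $4d$ steps decrease it.

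Consider a subpath from $j=|L'|$ to $j=|L'V|$. If it ends with $\lambda\ge2K$, then the last ruler of $V$ and all of $S''$ remain to be matched against $L''$. This gives $\ov(0^KS'',L'')\le4d$, a contradiction. Symmetrically, if it starts with $\lambda\le-2K$, then $\ov(S'0^K,L')\le4d$.

So the subpath starts with $\lambda>-2K$ and ends with $\lambda<2K$. Hence $|\lambda|<2K+4d\le4K$ throughout, and fewer than $4K+8d\le8K$ of its steps are not matches. Some obstacle in the second copy of $V$ is therefore crossed by matches alone, at a constant lag $\lambda$. If $\lambda\ne0$, then $|\lambda|$ is a period of that obstacle. Thus $\lambda=0$, which proves the first claim.

For the second claim, suppose $\ov(0^KS'VS'',L'VL'')\le4d$. The pair $(0^KS',L')$ is also tight, so the first claim gives a symbol of $V$ matched to its own copy. Then $\ov(0^KS'V',L'V')\le4d$ for a prefix $V'$ of $V$. By (D2), this contradicts the tightness of $(S',L')$. The other side is symmetric.
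\end{proof}

Let $B$ be a substring of $R$ with image $A$. A \emph{lower probe} for $B$ is a string $G\preceq B$ with $(G,B)$ tight. Its \emph{outcome} is whether $G\preceq A$. An \emph{upper probe} is a string $G\succeq B$ with $(B,G)$ tight. Its outcome is whether $A\preceq G$. By (\ref{eq:count}), $B$ itself is a probe of both kinds.

Suppose that $R=B_0V_1B_1\cdots V_rB_r$, where the $V_j$ are barriers. We call the $B_j$ \emph{zones}, and we assign an insertion at the end of a barrier to the adjacent zone.

\begin{lemma}\label{lem:add}
Let $Q=G_0V_1G_1\cdots V_rG_r$, where each $G_j$ is a probe for $B_j$ and all are of the same kind. If all the barriers are intact, so that $X=A_0V_1A_1\cdots V_rA_r$, then
\[
D(X,Q)=\sum_{j=0}^rD(A_j,G_j).
\]
\end{lemma}
\begin{proof}
The sum is clearly an upper bound. Take an optimal alignment of $X$ with $Q$. One of $R$ and $Q$ is a subsequence of the other, so its cost is at most $\bigl||R|-|Q|\bigr|+2d$. By (D1), it leaves at most $3d$ symbols of $Q$ unmatched if the probes are lower, and at most $3d$ symbols of $X$ unmatched if they are upper.

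Keep only the matches that involve unedited symbols of $R$. This gives a common subsequence of $R$ and $Q$ that misses at most $4d$ symbols of $Q$ in the first case, and at most $4d$ symbols of $R$ in the second. By repeated use of the second claim of Lemma~\ref{lem:barrier}, the parts of $R$ and $Q$ on either side of any $V_j$ form tight pairs. By the first claim, the optimal alignment matches a symbol of every $V_j$ to its own copy. Cutting it at these matches and applying (D2) shows that its cost is at least the sum.
\end{proof}

\subsection{Reducing Alignment Scores to Group Testing}
Let $U_m=(1^\infty0)^m1^\infty$. The \emph{standard probes} for a zone $B$ are the lower probes $0^m$, for $\max\{0,|B|_0-d\}\le m\le|B|_0$, and the upper probes $U_m$, for $|B|_0\le m\le|B|_0+d$. They are tight by (\ref{eq:count}), and their outcomes determine $|A|_0$. The shortest lower one, $G^-$, always satisfies $G^-\preceq A$. The longest upper one, $G^+$, always satisfies $A\preceq G^+$.

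A \emph{site system} at scale $K$ is a sequence of disjoint substrings of $R$, called \emph{sites} and numbered from left to right. Each site must contain a ruler, and each site except possibly the last must contain an obstacle.

Given a site system, Bob builds a \emph{round} of queries as follows. Let $M=100d(8K+2)$, and choose residues $u$ and $v$ modulo $M$ uniformly and independently. The sites numbered $u,\dots,u+8K+1$ modulo $M$ are \emph{reserved}. Each complete group of $8K+2$ consecutive reserved sites yields a barrier, running from a fixed ruler in its first site to a fixed ruler in its last. These barriers cut $R$ into zones. Each site numbered $v$ modulo $M$ is \emph{selected} independently with probability $1/(100d)$. A selected site that is not reserved is \emph{active}. Any two active sites are separated by a barrier.

Each active site has a list of at most $\Gamma$ probes for its zone, including the standard ones. For each kind of probe and each $i\le\Gamma$, Bob makes one query. It is obtained from $R$ by replacing each zone that has an active site by the $i$th probe of that kind in its list, if there is one. A round thus has at most $2\Gamma$ queries.

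Call a round \emph{good} for a site $I$ if $I$ is active, all the barriers are intact, and the zone of every other active site is intact. This does not depend on the lists.

\begin{lemma}\label{lem:round}
A site $I$ is selected with probability $q=\Omega(1/(d^2K))$. Given that it is selected, the round is good for $I$ with probability at least $0.97$. In a good round, Bob can compute the outcomes of all the probes in the list of $I$.
\end{lemma}
\begin{proof}
We have $q=1/(100dM)$. Given that $I$ is selected, $u$ is still uniform. So $I$ is reserved with probability $1/(100d)$, and each edit falls in a barrier with probability at most $1/(100d)$. Given $u$ and $v$, each other zone containing an edit has an active site with probability at most $1/(100d)$. These failure probabilities add up to at most $0.03$.

In a good round, apply Lemma~\ref{lem:add}, and let $A$ be the image of the zone of $I$. Each other zone with an active site contributes $D(B_j,G_j)$, which Bob knows. The remaining zones contribute the same amount to every query of the round. Hence Bob learns $D(A,G)$, up to a common additive constant, for every probe $G$ in the list. By (D1), a lower probe satisfies $G\preceq A$ exactly when
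\[
D(A,G)+|G|=D(A,G^-)+|G^-|,
\]
and an upper probe satisfies $A\preceq G$ exactly when $D(A,G)-|G|=D(A,G^+)-|G^+|$. Bob can check both conditions.
\end{proof}

\section{The Cloning Attack}
Bob decodes $X$ from left to right. We now describe how he finds the symbol $\sigma=X[t]$, given $X[1..t-1]$. Only the decoding uses this prefix. The queries do not depend on it.

\subsection{Choosing the Sites}
Set
\[
h=28d,\qquad \ell=100dh.
\]
Call $t$ \emph{interior} if $\ell<t\le|R|-2\ell$. There are $O(\ell)$ other positions, which Bob reads directly. Let $a=|X[1..t-1]|_0+1$ and $k=|X|_1-|X[1..t-1]|_1$. Then $\sigma=0$ if and only if $0^a1^k\preceq X$, and by (D1) one query tests this. For each $t$, the values of $a$ and $k$ lie within $O(d)$ of values computable from $R$. Asking all these queries in advance costs $O(\ell d^2)=O(d^4)$.

For interior $t$, choose $i$ with $i\ell<t\le(i+1)\ell$. The \emph{cell} of $t$ is $R[(i-1)\ell+1..(i+2)\ell]$, and it contains $R[t-\ell..t+\ell]$. Let $p$ be the smallest period of the cell. If $p\le h$, extend the cell to a maximal substring of $R$ with period $p$, called a \emph{run}. We assign $t$ a site and a scale in one of three ways.
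\begin{itemize}
\item \emph{Aperiodic positions} ($p>h$). The site is the cell, and $K=7d$.
\item \emph{Unary positions} ($p=1$). The site is the run together with the next symbol of $R$, if there is one, and $K=7d$.
\item \emph{Periodic positions} ($2\le p\le h$). The site is again the run together with the next symbol, if there is one, and $K=30dh$.
\end{itemize}
In each case $R[t-2K..t-1]$ lies in the site. After exchanging the roles of $0$ and $1$ if necessary, it is a ruler.

In the first case the site is an obstacle, since $4K=h$. In the other two cases it is an obstacle unless the run ends $R$. To see this, let $j$ be the position following the run, and suppose the site has a period $p'\le4K$. The run has length at least $3\ell\ge p+p'$, so
\[
R[j]=R[j-p']=R[j-p'-p]=R[j-p],
\]
which contradicts its maximality.

By the theorem of Fine and Wilf, distinct runs overlap in fewer than $2h$ symbols. So, if we list the sites of one case from left to right, sites three places apart are disjoint. Splitting by case, by the letter that plays the role of $0$, and by place modulo $3$, we obtain at most $18$ site systems that include the sites of all interior positions.

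Consider a round that is good for the site of $t$. Let $B$ be the zone of that site, and write its image as
\[
A=Y\sigma Z,
\]
where $\sigma$ is at position $t$ of $X$. Bob can find $Y$. Indeed, $A$ starts either at the beginning of $X$ or just after an intact barrier $V$. That copy of $V$ is within $d$ of its position in $R$, well inside the known prefix. It is the only occurrence of $V$ in this range, since $V$ has no period up to $2d$. Bob also knows $|A|_0$ from the standard probes.

For unary and periodic positions, the list of probes depends on a random set $J$ of \emph{slots}. To draw $J$ with \emph{spacing} $\Lambda$, number the slots consecutively, choose a uniform residue class modulo $\Lambda$, and keep each slot of that class independently with probability $1/(100d)$. Each slot belongs to $J$ with probability $1/(100d\Lambda)$.

\subsection{Aperiodic Positions}
\begin{lemma}\label{lem:aper}
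For an aperiodic site, there is a list of $O(d^4)$ probes whose outcomes, together with $Y$, determine $\sigma$.
\end{lemma}
\begin{proof}
Let $a=|Y|_0$ and $m=|A|_0$, and let $k-1$ be the number of trailing ones of $Y$. Then $\sigma=1$ if and only if $\pi\preceq A$, where
\[
\pi=0^a1^k0^{m-a}.
\]
The string $R[t-14d..t-d-1]$ has at least $6d$ zeros, and one of them survives in $X[t-15d..t-1]$. Hence $a\ge1$ and $k\le15d$. Also $|m-|B|_0|\le d$, and $a$ lies in an interval of length $3\ell+2d$ determined by the cell and the zone. So it suffices to give a probe for each of $O(d^4)$ triples $(a,k,m)$.

If $\pi\preceq B$, use $\pi$ as a lower probe. Otherwise use the upper probe
\[
G=(1^\infty0)^a\,H\,(01^\infty)^{m-a},
\]
where $H$ has exactly $k-1$ ones and is chosen as follows. If $|B|_0<m$, let $H=1^{k-1}$; then $B\preceq U_{m-1}\preceq G$. If $|B|_0\ge m$, remove from $B$ its shortest prefix with $a$ zeros and its shortest suffix with $m-a$ zeros. The remainder has fewer than $k$ ones, since $\pi\not\preceq B$. Pad it with ones to obtain $H$; again $B\preceq G$. Both kinds of probe are tight by (\ref{eq:count}).

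Finally, $\pi\not\preceq G$, while every string of length at most $n+d$ that has $m$ zeros and avoids $\pi$ embeds in $G$. So $A\preceq G$ if and only if $\pi\not\preceq A$.
\end{proof}

\subsection{Unary Positions}
Write $B=B'0^NB''$, where $0^N$ is the run, and let $z=|B'|_0$. The slots are the integers $s$ with $z+2d<s<z+N-2d$. We draw $J$ with spacing $2d+1$.

\begin{lemma}\label{lem:unary}
For a unary site, there is a list of $O(d^2)$ probes, depending on $J$, with the following property. The number $s_0=|Y|_0$ is a slot. Given that $s_0\in J$, Bob obtains $\sigma$ from the outcomes and $Y$ with probability at least $0.99$.
\end{lemma}
\begin{proof}
For $1\le k\le d+1$ and $|m-|B|_0|\le d$, define $G_{k,m}$ to have $m+d$ zeros and the following gaps. For each $s\in J$, gap $s$ has $k-1$ ones, and gaps $s+1,\dots,s+d$ are empty. Every other gap is $1^\infty$. Gaps $z+1,\dots,z+N-1$ of $B$ are empty, so $B\preceq G_{k,m}$, gap by gap. By (\ref{eq:count}), this is an upper probe.

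The run contains $R[t-\ell..t+\ell]$, so $z+\ell-2d\le s_0\le z+N-\ell+2d$, and $s_0$ is a slot. An unedited one of $B'$ lies in a gap of $A$ numbered at most $z+d$, and an unedited one of $B''$ lies in a gap numbered at least $z+N-d$. Both are more than $d$ away from every slot. The other ones of $A$ are created by edits, so there are at most $d$ of them.

Call $J$ \emph{quiet} if none of its slots, other than $s_0$, is within $d$ of the number of a nonempty gap of $A$. Each created one excludes at most one slot of the residue class of $s_0$. So, given $s_0\in J$, the set $J$ is quiet with probability at least $0.99$.

Let $m=|A|_0$, and let $k-1\le d$ be the number of trailing ones of $Y$. Suppose $s_0\in J$ and $J$ is quiet. If $\sigma=1$, then gap $s_0$ of $A$ has at least $k$ ones. In an embedding in $G_{k,m}$, the $k$th of them cannot be placed before gap $s_0+d+1$. That leaves at most $m-s_0-1$ zeros, while $m-s_0$ are needed. So $A\not\preceq G_{k,m}$.

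If $\sigma=0$, then gap $s_0$ of $A$ has $k-1$ ones. Place gap $x$ of $A$ in gap $x$ of the probe for $x\le s_0$, and in gap $x+d$ for $x>s_0$. Since $J$ is quiet, every nonempty gap other than $s_0$ is placed in a copy of $1^\infty$. So $A\preceq G_{k,m}$.
\end{proof}

\subsection{Periodic Positions}\label{sec:periodic}
Write $B=B'W^NB''$, where $W$ is the first $p$ symbols of the run and $W^N$ comprises its complete periods. Then $N\ge300d$, the string $W$ contains both letters, and $W$ differs from each of its nontrivial rotations. Put
\[
z=|W|_0,\qquad a=|B'|_0+30dz,\qquad b=|B''|_0+30dz.
\]
For a string $w$, let $\|w\|$ be the least $k$ with $w\preceq W^k$. Inserting one symbol into $w$ increases $\|w\|$ by at most one, since inserting a suitable rotation of $W$ anywhere in $W^k$ gives $W^{k+1}$.

The next lemma shows that, in unedited periodic text, any string can be made to behave like a power of $W$.

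\begin{lemma}\label{lem:sync}
In the text $WWW\cdots$, greedy embeddings of $W^pwW^p$ and of $W^{2p+\|w\|}$ that start at the same place also end at the same place. The same holds for reverse embeddings in $\cdots WWW$.
\end{lemma}
\begin{proof}
Let $f(i)$ be the position at which the greedy embedding of $W$ ends when it starts after position $i$. The function $f$ is nondecreasing. If $p$ divides $i$, then $f(i)=i+p$. Otherwise $f(i)>i+p$, as $W$ differs from its rotations, and $f(i)\le p\lceil i/p\rceil+p$ by monotonicity. So each application of $f$ reduces the distance to the next multiple of $p$ until that distance is zero, and $W^p$ ends at $p(\lceil i/p\rceil+p)$. From there, $w$ ends at a position that rounds up to $p(\lceil i/p\rceil+p+\|w\|)$. Both strings therefore end at $p(\lceil i/p\rceil+2p+\|w\|)$. Reversing all the strings gives the second statement.
\end{proof}

Write $A=A_0A_1\cdots A_NA_{N+1}$, where the \emph{pieces} $A_1,\dots,A_N$ are the images of the copies of $W$.

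\begin{lemma}\label{lem:track}
Let $0\le i\le N-32d$. The greedy embedding of $0^aW^i$ in $A$ ends in a piece whose number is within $2d$ of $i+30d$. The reverse embedding of $W^i0^b$ has its leftmost symbol in a piece whose number is within $2d$ of $N+1-i-30d$.
\end{lemma}
\begin{proof}
The string $A_0\cdots A_{31d}$ has at least $a$ zeros, and at least $i$ of the next $i+d$ pieces equal $W$. So the embedding ends by piece $i+32d$.

The string $A_0\cdots A_{29d-1}$ has fewer than $a$ zeros, which gives the lower bound when $i<d$. When $i\ge d$, the next $i-d$ pieces have total length at most $(i-d)p+d\le ip$. They cannot hold the $a$th zero and $ip$ further symbols. So the embedding ends no earlier than piece $i+28d$. The second statement is symmetric.
\end{proof}

We can now define the probes. The slots are the multiples of $d$ in $[60d,N-130d]$. We draw $J$ with spacing $100$, so its members differ by at least $100d$. A \emph{gadget} is a string
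\[
w=\tau^j\,\varepsilon\,W',
\]
where $\tau$ is a letter, $\|\tau^j\|\le9d$, the string $\varepsilon$ is empty or a single letter, and $W'$ is a proper suffix of $W$, possibly empty. There are $O(d^3)$ gadgets, and each has $\|w\|\le11d$.

For each gadget $w$ and each integer $m\in[N-67d,N-49d]$, form a string $T$ from $W^m$ by replacing copies $s+1,\dots,s+\|w\|$ with $w$, for every $s\in J$. Each of these occurrences of $w$ is flanked by $p$ copies of $W$ on either side. The resulting \emph{blocks} $W^pwW^p$ are disjoint, since $2p+\|w\|\le67d$. By Lemma~\ref{lem:sync}, $\|T\|=m$. Let
\[
\pi=\pi_{w,m}=0^a\,T\,0^b.
\]
If $\pi\preceq B$, we use $\pi$ as a lower probe. Otherwise, write $\pi=\pi_1\cdots\pi_k$ as a sequence of letters, let a bar denote the other letter, and use the upper probe
\[
\pi^*=\bar\pi_1^{\,\infty}\,\pi_1\,\bar\pi_2^{\,\infty}\,\pi_2\cdots\pi_{k-1}\,\bar\pi_k^{\,\infty}.
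\]
Greedy embedding shows that $\pi\not\preceq\pi^*$, and that every string of length at most $n+d$ avoiding $\pi$ embeds in $\pi^*$. So $B\preceq\pi^*$, and in both cases the outcome tells Bob whether $\pi\preceq A$.

\begin{lemma}\label{lem:tight}
The pairs $(\pi,B)$ and $(B,\pi^*)$ are tight.
\end{lemma}
\begin{proof}
Recall that $K=30dh\ge30dz$. By symmetry, it suffices to place $0^K$ on the left.

Suppose $\ov(0^K\pi,B)\le4d$. Then $0^{a+K-4d}\,T'\,0^{b-4d}\preceq B$, where $T'$ is $T$ with at most $4d$ symbols deleted. We have $a+K-4d\ge|B'|_0+56dz$ and $b-4d\ge|B''|_0+26dz$. So $T'$ embeds in copies $56d,\dots,N-26d+1$ of $W$. This gives
\[
m=\|T\|\le\|T'\|+4d\le N-78d+2,
\]
which contradicts $m\ge N-67d$.

Next, delete any $4d$ or fewer symbols from $0^KB$. What remains of the prefix $0^KB'W^{4d}$ has at least $a$ zeros, and what remains of the suffix $W^{34d}B''$ has at least $b$ zeros. Between them, at least $N-42d\ge m$ copies of $W$ are untouched. The resulting string contains $\pi$, so it does not embed in $\pi^*$. Hence $\ov(0^KB,\pi^*)>4d$.
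\end{proof}

It remains to show that these probes reveal $\sigma$.

\begin{lemma}\label{lem:periodic}
For a periodic site, the list above has $O(d^4)$ probes, and there is a slot $s_0$, determined by $t$, with the following property. Given that $s_0\in J$, Bob obtains $\sigma$ from the outcomes and $Y$ with probability at least $0.99$.
\end{lemma}
\begin{proof}
Let position $t$ of $R$ lie in copy $y_0$ of $W$, and let $\sigma$ lie in the piece $A_y$. Since the run contains $R[t-\ell..t+\ell]$ and cuts move by at most $d$,
\[
100d<y_0\le N-99d\qquad\text{and}\qquad|y-y_0|\le d.
\]
Let $s_0$ be the largest multiple of $d$ less than $y_0-33d$. This is a slot.

\emph{Removing the other gadgets.} Call $J$ \emph{quiet} if, for each $s\in J$ other than $s_0$, copies $s-11d,\dots,s+79d$ of $W$ in $B$ are intact. Each edit excludes at most one slot of the residue class of $s_0$. So, given $s_0\in J$, the set $J$ is quiet with probability at least $0.99$. Assume that both events hold. We claim that, for every $w$ and $m$,
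\begin{equation}\label{eq:single}
\pi_{w,m}\preceq A\iff0^a\,W^{s_0}\,w\,W^{m-s_0-\|w\|}\,0^b\preceq A.
\end{equation}
Consider the slots $s<s_0$ of $J$ in increasing order. By Lemma~\ref{lem:track}, the greedy embeddings of $0^aW^{s-p}$ and $0^aW^{s+\|w\|+p}$ both end among pieces $s,\dots,s+71d$, which all equal $W$. By Lemma~\ref{lem:sync}, substituting the block at $s$ for the corresponding copies of $W$ does not change where the embedding ends.

Similarly, consider the slots $s>s_0$ in decreasing order. By Lemma~\ref{lem:track} and the range of $m$, the reverse embeddings of $W^{m-s-\|w\|-p}0^b$ and $W^{m-s+p}0^b$ both have their leftmost symbols among pieces $s-11d,\dots,s+79d$. So the block at $s$ does not change where the reverse embedding stops.

For the two strings in (\ref{eq:single}), the parts before the gadget at $s_0$ thus have greedy embeddings ending at the same place. The parts after it have reverse embeddings stopping at the same place. Each string embeds in $A$ exactly when $w$ fits between these places, which proves (\ref{eq:single}).

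\emph{Consuming the known prefix.} By Lemma~\ref{lem:track}, the greedy embedding of $0^aW^{s_0}$ ends among pieces $y-7d,\dots,y-1$, and hence inside $Y$. Let $Y'$ be the rest of $Y$. It meets at most $7d+1$ pieces, which contain at most $d$ created symbols, so $\|Y'\|\le9d$. Let $\tau$ be the last letter of $Y'$ and $j$ its number of occurrences in $Y'$, with $j=0$ if $Y'$ is empty. Bob can compute $\tau$ and $j$. The greedy embedding of $0^aW^{s_0}\tau^j$ ends exactly at the end of $Y$.

Now let $w=\tau^j\varepsilon W'$, and let $r$ satisfy
\begin{equation}\label{eq:range}
N-y_0-33d\le r\le N-y_0-27d+1.
\end{equation}
Then $m=s_0+\|w\|+r$ lies in $[N-67d,N-49d]$. By (\ref{eq:single}), Bob learns whether
\[
\varepsilon\,W'\,W^r\,0^b\preceq\sigma Z
\]
for every $\varepsilon$, every $W'$ and every such $r$.

\emph{Reading the symbol.} Let $\rho$ be the longest suffix of the left-infinite string $\cdots WWW0^b$ that is a subsequence of $\sigma Z$. By Lemma~\ref{lem:track}, $W^i0^b$ embeds in $\sigma Z$ for $i=N-y-32d$, and it does not for $i=N-y-28d+2$. So $\rho=W'W^r0^b$ with $r$ in the range (\ref{eq:range}). Bob can therefore find $\rho$, and he can test $0\rho$ and $1\rho$.

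Let $Z'$ be the part of $\sigma Z$ to the left of the reverse embedding of $\rho$. For a letter $\varepsilon$, we have $\varepsilon\rho\preceq\sigma Z$ if and only if $\varepsilon$ occurs in $Z'$. By the maximality of $\rho$, at most one letter occurs in $Z'$. If one does, it is $\sigma$. If none does, then $\sigma$ is the first letter of $\rho$.
\end{proof}

\subsection{Combining the Rounds}
For each site system, Bob asks $\nu$ independent rounds. To decode an interior position $t$, he considers the rounds of its system in which its site is selected. In each, he proceeds as though the round were good, and he casts a vote for $\sigma$. For unary and periodic positions he votes only if the slot $s_0$ that he computes belongs to $J$. He abstains if any step is undefined. He then takes the majority.

Suppose his prefix is correct. Let $\theta=q$ for aperiodic positions, and $\theta=q/(100d\Lambda)$ otherwise. The slot he computes does not depend on $J$. So, by Lemmas~\ref{lem:round}, \ref{lem:aper}, \ref{lem:unary} and~\ref{lem:periodic}, each round gives a correct vote with probability at least $0.96\,\theta$, and a wrong vote with probability at most $0.04\,\theta$. By Chernoff bounds, there are more than $\theta\nu/2$ correct votes and fewer than $\theta\nu/2$ wrong ones, except with probability $2e^{-\Omega(\theta\nu)}$. The parameters are as follows.
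\begin{center}
\begin{tabular}{l|c|c|c|c}
Positions & $K$ & $1/\theta$ & $\Gamma$ & $\Gamma/\theta$\\ \hline
Aperiodic & $O(d)$ & $O(d^3)$ & $O(d^4)$ & $O(d^7)$\\
Unary & $O(d)$ & $O(d^5)$ & $O(d^2)$ & $O(d^7)$\\
Periodic & $O(d^2)$ & $O(d^5)$ & $O(d^4)$ & $O(d^9)$
\end{tabular}
\end{center}
If the database has $g'$ distinct strings, we take $\nu=O(\theta^{-1}\log(ng'/\delta))$. By a union bound, with probability at least $1-\delta$, the majority is right for every string and every interior position, given the correct prefix. By induction on $t$, Bob then decodes every string. Only $n^{O(d)}$ binary strings lie within distance $d$ of $R$, so we may use $g'=\min\{g,n^{O(d)}\}$. Each query, and each step of the decoding, is computable in polynomial time. We have proved the following.

\begin{theorem}\label{thm:binary}
Let $R$ be a binary string of length at most $n$, where $n\ge2$ and $1\le d\le n$, and let $0<\delta<1$. Under either score, there is a randomized nonadaptive method that recovers any $g$ given binary strings within edit distance $d$ of $R$, with probability at least $1-\delta$, using
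\[
O\bigl(d^9(\log(n/\delta)+\min\{\log g,\ d\log n\})\bigr)
\]
binary queries of length polynomial in $n$. Construction, and the decoding of each string, take time polynomial in $n$ and $\log(1/\delta)$.
\end{theorem}

\subsection{Larger Alphabets}\label{sec:alphabet}
Let $c\ge3$. For distinct letters $\sigma$ and $\tau$, let $X^{\sigma\tau}$ be $X$ with all other letters deleted. It is within edit distance $d$ of $R^{\sigma\tau}$. These projections determine $X$: its first letter is the unique letter that occurs in $X$ and begins every projection involving it, and we may delete this letter and repeat. So it suffices to simulate LCS queries to each $X^{\sigma\tau}$.

If Alice reports LCS scores, this is immediate, since $\LCS(Q,X)=\LCS(Q,X^{\sigma\tau})$ for every $Q$ over $\{\sigma,\tau\}$.

Suppose she reports Levenshtein distances. Bob learns the count of each letter in $X$ by querying $n+d$ copies of that letter. Let $E$ consist of $n+d$ repetitions of a list of the other $c-2$ letters. To simulate $Q=q_1\cdots q_k$, he asks $\tilde Q=Eq_1Eq_2\cdots q_kE$. The response is
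\[
|\tilde Q|-(|X|-|X^{\sigma\tau}|)-\LCS(Q,X^{\sigma\tau}).
\]
This is a lower bound, because every symbol of $\tilde Q$ not matched to an equal symbol costs at least $1$. To attain it, match a longest common subsequence of $Q$ and $X^{\sigma\tau}$, and place each remaining stretch of $X$ in a copy of $E$, one symbol per repetition. Letters other than $\sigma$ and $\tau$ are matched there, and the rest are substituted.

Applying Theorem~\ref{thm:binary} to each pair of letters, with $\delta=1/(c^2n)$, gives our main result.

\begin{theorem}\label{thm:main}
Let $R$ be any string of length $n$ over an alphabet of size $c$, where $2\le c\le n$, and let $1\le d\le n$. Under either Levenshtein or LCS scores, there is a randomized nonadaptive method that clones any given database of $g$ strings within edit distance $d$ of $R$, with probability at least $1-1/n$, using
\[
O\bigl(c^2d^9(\log n+\min\{\log g,\ d\log n\})\bigr)
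\]
queries. The queries are over the same alphabet and have length polynomial in $n$. Construction, and the decoding of each string, take time polynomial in $n$. In particular, some set of $O(c^2d^{10}\log n)$ queries identifies every string within edit distance $d$ of $R$.
\end{theorem}

\subsection{A Lower Bound}
The usual counting argument shows that the dependence on $n$ cannot be improved. The response to $Q$ is within $d$ of the score of $Q$ against $R$, so it has at most $2d+1$ possible values. For any fixed random choices, an attack with $k$ queries thus identifies at most $(2d+1)^k$ strings. At least $\binom nd\ge(n/d)^d$ strings lie within distance $d$ of $R$. Averaging over the random choices gives the following.

\begin{theorem}\label{thm:lower}
Under either score, an attack that identifies each string within edit distance $d$ of $R$ with probability at least $1/2$ needs at least
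\[
\frac{d\log_2(n/d)-1}{\log_2(2d+1)}
\]
queries, even if it is adaptive. Hence, for fixed $c$ and $d$, nonadaptive cloning takes $\Theta(\log n)$ queries for every reference.
\end{theorem}

\section{Conclusion}
We have shown that alignment scores do not protect a sparse database from nonadaptive cloning. For every reference, however repetitive, a number of queries logarithmic in its length and polynomial in $c$ and $d$ identifies all nearby strings.

The result is asymptotic. Its constants are large, and we do not propose it as a practical attack on strings the size of mitochondrial DNA. The main open problem is the true dependence on $d$, which for large $n$ lies between $d/\log d$ and $d^{10}$. It would also be interesting to know whether a logarithmic bound still holds if Alice accepts only queries of the same length as the reference, or if she uses affine gap penalties.

\begin{thebibliography}{99}
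\bibitem{AG} A.~U. Asuncion and M.~T. Goodrich. Nonadaptive Mastermind algorithms for string and vector databases, with case studies. arXiv:1012.2509, 2010.
\bibitem{AKD} M.~J. Atallah, F. Kerschbaum, and W. Du. Secure and private sequence comparisons. In \emph{WPES}, 2003.
\bibitem{BZ} D. Belazzougui and Q. Zhang. Edit distance: sketching, streaming, and document exchange. In \emph{FOCS}, 2016.
\bibitem{CKW} A. Cassis, T. Kociumaka, and P. Wellnitz. Optimal algorithms for bounded weighted edit distance. In \emph{FOCS}, 2023.
\bibitem{Ch} V. Chv\'atal. Mastermind. \emph{Combinatorica}, 3:325--329, 1983.
\bibitem{Das} D. Das, J. Gilbert, M. Hajiaghayi, T. Kociumaka, and B. Saha. Weighted edit distance computation: strings, trees, and Dyck. In \emph{STOC}, 2023.
\bibitem{FW} N.~J. Fine and H.~S. Wilf. Uniqueness theorems for periodic functions. \emph{Proc. Amer. Math. Soc.}, 16:109--114, 1965.
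\bibitem{G} M.~T. Goodrich. Learning character strings via Mastermind queries, with a case study involving mtDNA. arXiv:0904.4458.
\bibitem{Ideal} J. Goubault-Larrecq, S. Halfon, P. Karandikar, K. Narayan Kumar, and Ph. Schnoebelen. The ideal approach to computing closed subsets in well-quasi-orderings. In \emph{Well-Quasi Orders in Computation, Logic, Language and Reasoning}. Springer, 2020.
\bibitem{Hu} Z. Hu, X. Li, D.~P. Woodruff, H. Zhang, and S. Zhang. Recovery from non-decomposable distance oracles. In \emph{ITCS}, 2023. arXiv:2209.05676.
\bibitem{JKS} S. Jha, L. Kruger, and V. Shmatikov. Towards practical privacy for genomic computation. In \emph{IEEE Symposium on Security and Privacy}, 2008.
\bibitem{KS} M. Kouck\'y and M. Saks. Almost linear size edit distance sketch. In \emph{STOC}, 2024.
\bibitem{New} Near-optimal non-adaptive recovery for edit distance and dynamic time warping. Preprint, arXiv:2612.19393, 2026.
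\bibitem{RL} P.~E. Ruth and M.~E. Lladser. Levenshtein graphs: resolvability, automorphisms \& determining sets. arXiv:2107.06951, 2021.
\bibitem{SS} S.~S. Skiena and G. Sundaram. Reconstructing strings from substrings. \emph{Journal of Computational Biology}, 2:333--353, 1995.
\end{thebibliography}

\end{document}
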